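# A SHORT CONVERGENCE PROOF FOR PRIVATE CONSENSUS AND OPTIMIZATION ON COMMUNICATION CONSTRAINED DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribero, Chen and Vikalo proposed differentially private algorithms that exchange sparsified messages over time-varying directed graphs. They state a linear rate for consensus, a rate $O(\ln T/\sqrt T)$ for convex optimization and a rate $O(\ln T/T)$ for strongly convex optimization. We give an elementary, self-contained proof of all three rates, including the estimate on products of mixing matrices that the original argument imports. The proof treats the surplus feedback as a diagonal damping of a stochastic matrix and compares four scalar sums. The original statements cannot be proved verbatim: a two-node example diverges inside their range for the feedback parameter. We prove the rates in an explicit corrected range, and for every other parameter value at which geometric mixing holds.

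**Key words.** Distributed optimization, surplus consensus, directed graphs, sparsification, differential privacy

**AMS subject classifications.** 68W15, 90C25, 93D50

## 1. Introduction.

In decentralized consensus, $n$ nodes compute the mean of their data by talking to their neighbors. In decentralized optimization, node $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$ and the network solves

$$\min_{\mathbf x}\Big[f(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x)\Big].\tag{1.1}$$

On a directed graph, local averaging does not preserve the mean. The surplus method of Cai and Ishii [1] stores the discrepancy in a second variable and feeds a fraction $\gamma$ of it back. Ribero, Chen and Vikalo [10] combine this method with sparsification and Gaussian noise. Their main result is the convex rate [10, Theorem 2.8], accompanied by the consensus and strongly convex rates [10, Theorems 2.6 and 2.9].

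All three require the products of the mixing matrices to converge geometrically. This is the difficult step, because the matrices vary in time and have negative entries. The contributions of this paper are the following.

- We prove geometric convergence directly, without eigenvalues, absolute probability sequences or time-varying norms.
- We derive both optimization rates from one inequality. The algorithms, network assumptions, noise levels and step sizes are those of [10].
- We show that [10, Theorem 2.8] is false as printed. The bound on $\gamma$ must depend on more than eigenvalues, convexity of $f$ alone is insufficient, and the constant must depend on the initial distance to a minimizer. Our statement makes these corrections and has its own explicit constants.

The privacy claims of [10] are separate statements, which we neither use nor examine.

**Notation.** The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\operatorname{osc}(\mathbf x)=\max_ix_i-\min_ix_i$. Throughout, $n\ge2$.

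### 1.1. Related work and significance.

For a fixed graph, [1] proves convergence by eigenvalue perturbation, and [15] adds gradient steps. The time-varying result in [2] concerns a different, state-dependent update. The analysis in [10] takes its mixing estimate from [3], which passes from the spectra of individual matrices to the spectrum of their product. Example 3.1 shows that this passage fails.

The closest valid arguments that we know concern the push-pull method. When feedback occurs at every step, surplus consensus is push-pull applied to quadratics. Saadatniaki, Xin and Khan [11] analyze that method using absolute probability sequences, multistep contractions and the derivative of an eigenvalue of a block companion matrix. Nedić, Nguyen and Nguyen [6] obtain explicit ranges using time-varying weighted norms, assuming that every graph is strongly connected. Both treat general smooth strongly convex objectives, and neither treats the delayed feedback of [10]. Identity (4.5) below lets us avoid their machinery.

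Several ingredients are borrowed. The contraction of stochastic matrices is classical [12]. The weights $\mathbf v^k$ are those of push-sum [5], and splitting the surplus along them follows [6, 11]. Small-gain arguments were used for decentralized optimization in [8], and deducing geometric decay from summability is Datko's idea [4]. The descent argument and weighted averaging are standard [7, 9] and also appear in [10]. Alternating weights like those in Example 3.1 are used in [14] to disprove linear speedup for push-pull.

**Organization.** Section 2 states the results, section 3 gives the counterexamples, section 4 contains the proofs, and section 5 concludes.

## 2. Private and Communication Efficient Algorithms.

### 2.1. Preliminaries.

**The iteration.** Node $i$ holds a state $\mathbf x_i^t\in\mathbb R^d$ and a surplus $\mathbf y_i^t\in\mathbb R^d$, with $\mathbf y_i^0=\mathbf 0$. Let $\mathbf z^t_{\cdot m}\in\mathbb R^{2n}$ list the $m$-th coordinates of the states and then those of the surpluses. As in [10, (5.2)], sparsification is absorbed into a row-stochastic matrix $A_m^t$ and a column-stochastic matrix $B_m^t$. Set

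$$\bar M_m^t=\begin{bmatrix}A_m^t&0\\ I-A_m^t&B_m^t\end{bmatrix},\qquad F=\begin{bmatrix}0&I\\0&-I\end{bmatrix}.$$

Step $t$ multiplies $\mathbf z^t_{\cdot m}$ by $\bar M_m^t$. Time is divided into windows of $\mathcal B$ steps. The last step of window $k$ also adds feedback and an input, so that

$$\mathbf z_{\cdot m}^{(k+1)\mathcal B}=M_{k,m}\mathbf z_{\cdot m}^{k\mathcal B}-\alpha_k(\mathbf h^k_{\cdot m},\mathbf 0),\qquad M_{k,m}=\bar M_m^{(k+1)\mathcal B-1}\cdots\bar M_m^{k\mathcal B}+\gamma F.\tag{2.1}$$

The network assumptions are those of [10, Assumptions 2.4 and 2.5].

**Assumption 2.1.** The matrices $A_m^t,B_m^t$ have positive diagonals and range over a finite set. For every coordinate and window, the union of the graphs of the $A_m^t$ is strongly connected, and so is that of the $B_m^t$.

The matrices may be random, provided that this holds almost surely. Let $\mathcal U$ be the set of possible window matrices $M_{k,m}$. Each has the form

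$$M=\begin{bmatrix}A&\gamma I\\ C&B-\gamma I\end{bmatrix},\tag{2.2}$$

where $A$ and $B$ are the products of the $A_m^t$ and the $B_m^t$ over a window.

Let $\beta$ be the largest common lower bound for the diagonal entries of the $A$-blocks and for all entries of products of $n$ $A$-blocks or of $n$ $B$-blocks. If $a$ is the smallest positive weight, then

$$a^{n\mathcal B}\le\beta\le1/n.$$

Indeed, the set of nodes reached from a given node never shrinks, and it grows in each window until it contains every node. Products over $n$ windows are therefore positive, with entries at least $a^{n\mathcal B}$. The upper bound follows from stochasticity.

**Geometric mixing.** For $\mathbf z=(\mathbf x,\mathbf y)\in\mathbb R^{2n}$, define

$$\bar z=\tfrac1n\mathbf 1^\top(\mathbf x+\mathbf y),\qquad \operatorname{dev}(\mathbf z)=\|(\mathbf x-\bar z\mathbf 1,\mathbf y)\|_\infty .$$

Every $\bar M_m^t$ and every $M\in\mathcal U$ preserves $\bar z$ and fixes $(\mathbf 1,\mathbf 0)$. We say that *geometric mixing* holds, with constants $\Gamma$ and $\tau\in(0,1)$, if

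$$\operatorname{dev}(M_{k-1}\cdots M_0\mathbf z)\le\Gamma\tau^k\operatorname{dev}(\mathbf z)\tag{2.3}$$

for all $k\ge0$, all $M_0,\dots,M_{k-1}\in\mathcal U$ and all $\mathbf z$. For the full iteration, write

$$\bar{\mathbf z}^t=\frac1n\sum_{i=1}^n(\mathbf x_i^t+\mathbf y_i^t),\qquad \Delta=\sum_{m=1}^d\operatorname{dev}(\mathbf z^0_{\cdot m})\le\sum_{i=1}^n\|\mathbf x_i^0\|_1 .$$

### 2.2. Convergence guarantees for consensus.

The consensus algorithm adds centered Gaussian noise to the data once, to form the $\mathbf x_i^0$. It then runs (2.1) with $\mathbf h^k=\mathbf 0$.

**THEOREM 2.2.** *Suppose Assumption 2.1 holds.*

*(a) If*

$$0<\gamma\le\frac{\beta^3}{12n^2\mathcal B},\tag{2.4}$$

*then (2.3) holds with $\Gamma=5n/(\gamma\beta)$ and $\tau=1-1/\Gamma$.*

*(b) Whenever (2.3) holds, the consensus algorithm satisfies $\bar{\mathbf z}^t=\bar{\mathbf z}^0$ and*

$$\|\mathbf x_i^t-\bar{\mathbf z}^0\|\le\Gamma\tau^{\lfloor t/\mathcal B\rfloor}\Delta,\qquad \|\mathbf y_i^t\|\le2n\mathcal B\,\Gamma\tau^{\lfloor t/\mathcal B\rfloor}\Delta .$$

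*In particular, $E[\mathbf x_i^t]$ tends to the mean of the data at rate $O(\tau^{t/\mathcal B})$.*

### 2.3. Convergence guarantees for optimization.

The optimization algorithm starts from deterministic states and runs (2.1) with deterministic step sizes $\alpha_k>0$ and inputs

$$\mathbf h_i^k=\nabla f_i(\mathbf x_i^{k\mathcal B})+\boldsymbol\xi_i^k,\qquad \boldsymbol\xi_i^k\sim N(\mathbf 0,\sigma^2D^2I_d).$$

The noise vectors are independent of each other and of the past. The symbol $\nabla f_i$ may denote any measurable choice of subgradient.

**Assumption 2.3.** Each $f_j$ is convex, and $f$ attains its minimum $f^*$ at $\mathbf x^*$. For all $j,m$, we have $E[(\nabla f_j(\mathbf u))_m^2]\le D^2$ whenever $\mathbf u$ is one of the points $\mathbf x_i^{k\mathcal B}$ or $\bar{\mathbf z}^{k\mathcal B}$.

The proofs in [10] use convexity of each $f_j$ and use $D$ as a uniform bound on gradient entries, which implies our moment bound. We use the weaker form because strongly convex functions on $\mathbb R^d$ have unbounded gradients. Put

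$$\Lambda=\frac{\Gamma}{1-\tau},\qquad G=dD\sqrt{n(1+\sigma^2)},\qquad S=dD^2\Big(1+\frac{\sigma^2}n\Big).$$

**THEOREM 2.4.** *Suppose Assumptions 2.1 and 2.3 hold. Let $\gamma$ satisfy (2.4), or be any other value for which (2.3) holds. For $T\ge1$, let $K=\lfloor T/\mathcal B\rfloor$ and $f_{\min,T}=\min_{1\le t\le T}f(\bar{\mathbf z}^t)$. Then*

$$E[f_{\min,T}]-f^*\le\frac{C_1+C_2\sum_{k=0}^K\alpha_k^2}{\sum_{k=0}^K\alpha_k},\tag{2.5}$$

*where*

$$C_1=\tfrac12\|\bar{\mathbf z}^0-\mathbf x^*\|^2+2D\Lambda\Delta\max_{k\le K}\alpha_k,\qquad C_2=\tfrac32S+2D\Lambda G.$$

*For $\alpha_k=1/\sqrt{k+1}$, the bound is at most*

$$\frac{C_1+C_2(1+\ln(K+1))}{\sqrt{K+1}}=O\Big(\frac{\ln T}{\sqrt T}\Big).$$

**THEOREM 2.5.** *In the same setting, let each $f_j$ be $\mu_j$-strongly convex, with $\mu=\frac1n\sum_j\mu_j>0$. Take $\alpha_k=p/(k+1)$ with $p\ge4/\mu$. For $K\ge2$, define*

$$\hat{\mathbf x}_i=\frac{2}{K(K-1)}\sum_{k=1}^{K-1}k\,\mathbf x_i^{k\mathcal B},\qquad R_K=\frac{6D\Lambda\big[\Delta+pG(1+\ln(K-1))\big]+pS}{K}.$$

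*Then, for every $i$,*

$$E[f(\hat{\mathbf x}_i)]-f^*\le R_K,\qquad E\Big[\sum_{j=1}^n\mu_j\|\hat{\mathbf x}_j-\mathbf x^*\|^2\Big]\le2nR_K.$$

**Remark 2.6.** The range printed in [10] is

$$0<\gamma<\frac{(1-|\lambda_3|)^n}{(20+8n)^n},\tag{2.6}$$

where $|\lambda_3|$ is the third largest eigenvalue modulus of $M-\gamma F$, in the worst case over $M\in\mathcal U$. Range (2.4) can be smaller or larger than (2.6). For instance, if all entries of all weight matrices are at least $1/(2n)$, it allows $\gamma=1/(96n^5\mathcal B)$.

The mixing estimate imported in [10] is an instance of (2.3). Our theorems therefore also give the three rates wherever that estimate is true.

## 3. Counterexamples.

These examples explain the changes to the printed statement and are not used in the proofs. In all three, $n=2$, $d=\mathcal B=1$, $\sigma=0$ and $\alpha_k=1/\sqrt{k+1}$. Write $\mathbf u=(1,-1)^\top$.

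**Example 3.1 (divergence in the range (2.6)).** Fix any $0<\gamma<36^{-2}$. With $\theta=\sqrt{1-\gamma}$ and $s_k=(-1)^k$, use the weights

$$A_k=\tfrac12\mathbf 1(\mathbf 1+s_k\theta\mathbf u)^\top,\qquad B_k=\tfrac12(\mathbf 1-s_k\theta\mathbf u)\mathbf 1^\top .$$

They are positive and have rank one, so Assumption 2.1 holds, $\lambda_3=0$, and $\gamma$ satisfies (2.6). Both window matrices have characteristic polynomial $\lambda(\lambda-1)q(\lambda)$, where

$$q(\lambda)=\lambda^2-(1-2\gamma)\lambda-\gamma(2-\gamma).$$

Since $q(-1)>0$, $q(0)<0$ and $q(1)=\gamma^2>0$, each has a spectral gap.

Run consensus from $\mathbf x^0=4\mathbf u$. Substitution gives $\mathbf x^k=b_k\mathbf 1+s_kc_k\mathbf u$ and $\mathbf y^k=-b_k\mathbf 1-s_kw_k\mathbf u$, where $(b_0,c_0,w_0)=(0,4,0)$ and

$$b_{k+1}=\theta(\theta b_k+c_k),\qquad c_{k+1}=\gamma w_k,\qquad w_{k+1}=\theta b_k+c_k+\gamma w_k .$$

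Hence $w_1=4$ and

$$w_{k+2}=w_{k+1}+\gamma^2w_k .$$

The surplus grows exponentially, contradicting [10, Theorem 2.6]. Moreover, both states at time $k+1$ are at least

$$b_{k+1}-c_{k+1}=\theta(w_{k+1}-\gamma w_k)-\gamma w_k\ge(\theta-2\gamma)w_{k+1}\ge2 .$$

Now take $f_1(x)=\max(1-x,0)$ and $f_2=0$. Every evaluated gradient vanishes, so the optimization algorithm follows the same trajectory. Thus $\bar z^t=0$ and $f_{\min,T}-f^*=1/2$ for all $T$, contradicting [10, Theorem 2.8]. By continuity at a fixed large $T$, the printed bound also fails for small $\sigma>0$.

Here $\beta=(1-\theta)/2$ lies between $\gamma/4$ and $\gamma/2$. Any valid threshold depending only on $n,\mathcal B,\beta$ must therefore tend to zero with $\beta$ in this setting.

**Example 3.2 (convexity of $f$ is insufficient).** Let $A=B=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix}$, $0<\gamma\le1/2$ and $\mathbf x^0=\mathbf u$. Consensus gives $\mathbf x^k=c_k\mathbf u$ and $\mathbf y^k=w_k\mathbf u$, with

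$$c_{k+1}=\tfrac12c_k+\gamma w_k,\qquad w_{k+1}=\tfrac12c_k+(\tfrac12-\gamma)w_k.$$

Thus $x_1^k>0>x_2^k$ for all $k$. Take $f_1(x)=2\max(-x,0)$ and $f_2(x)=2|x-1|-f_1(x)$. Both are Lipschitz, and $f(x)=|x-1|$ is convex. Every evaluated gradient again vanishes, so $f_{\min,T}-f^*=1$ for all $T$.

**Example 3.3 (the initial distance matters).** With the same weights, take $f_1=f_2=|x-R|$ and $\mathbf z^0=\mathbf 0$. Then $f_{\min,T}-f^*\ge R-\sum_{k<T}\alpha_k$, whereas the printed bound is independent of $R$.

## 4. Proofs of the convergence theorems.

### 4.1. Consensus.

We first record three facts about the blocks in (2.2). If $\mathbf x^{k+1}=A_k\mathbf x^k+\mathbf u^k$, then

$$\beta\sum_{k=0}^K\operatorname{osc}(\mathbf x^k)\le\operatorname{osc}(\mathbf x^0)+\sum_{k=0}^K\operatorname{osc}(\mathbf u^k).\tag{4.1}$$

If $\mathbf e^{k+1}=B_k\mathbf e^k+\mathbf u^k$, and $\mathbf e^0$ and each $\mathbf u^k$ have coordinate sum zero, then

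$$\beta\sum_{k=0}^K\|\mathbf e^k\|_1\le\|\mathbf e^0\|_1+\sum_{k=0}^K\|\mathbf u^k\|_1.\tag{4.2}$$

To see this, subtract $\beta\mathbf 1\mathbf 1^\top$ from a product of $n$ blocks. The remainder is nonnegative, with row sums (for $A$) or column sums (for $B$) equal to $1-n\beta$. The product therefore contracts the oscillation, or the $\ell_1$ norm of a zero-sum vector, by the factor $1-n\beta$. Single blocks do not increase these quantities. So the initial vector and each input contribute to the sum over time at most $n\sum_{j\ge0}(1-n\beta)^j=1/\beta$ times their size.

The third fact is

$$\|C\mathbf x\|_1\le n\mathcal B\operatorname{osc}(\mathbf x).\tag{4.3}$$

Indeed, multiplying $(\mathbf x,\mathbf y)$ by $\bar M_m^t$ does not increase $\operatorname{osc}(\mathbf x)$ and increases $\|\mathbf y\|_1$ by at most $n\operatorname{osc}(\mathbf x)$. Apply this $\mathcal B$ times, starting from $(\mathbf x,\mathbf 0)$.

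*Proof of Theorem 2.2(a).* In this proof, $k$ counts windows and $\mathbf z^{k+1}=M_k\mathbf z^k$. After subtracting a multiple of $(\mathbf 1,\mathbf 0)$ and scaling, we may assume $\bar z=0$ and $\|\mathbf z^0\|_\infty\le1$.

Let $\mathbf v^k=P\mathbf 1$, where $P=B_{k-1}\cdots B_0$. Its entries sum to $n$. They are also at least $\beta$, since $v_i^k\ge[PQ]_{i1}\ge\beta$ for any product $Q$ of $n$ $B$-blocks.

The matrix $\Pi_k=I-\frac1n\mathbf v^k\mathbf 1^\top$ maps into the zero-sum vectors, has $\ell_1$ operator norm at most $2$, and satisfies $\Pi_{k+1}B_k=B_k\Pi_k$. Put $\mathbf e^k=\Pi_k\mathbf y^k$ and $\bar x^k=\frac1n\mathbf 1^\top\mathbf x^k$. Since $\bar z=0$,

$$\mathbf y^k=\mathbf e^k-\bar x^k\mathbf v^k,\qquad \mathbf e^{k+1}=B_k\mathbf e^k+\Pi_{k+1}(C_k\mathbf x^k-\gamma\mathbf y^k).$$

Fix $K$ and consider four sums over $0\le k\le K$:

$$X=\sum\|\mathbf x^k\|_\infty,\quad Y=\sum\|\mathbf y^k\|_1,\quad U=\sum\operatorname{osc}(\mathbf x^k),\quad V=\sum\|\mathbf e^k\|_1 .$$

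By (4.1)–(4.3),

$$\beta U\le2+\gamma Y,\qquad \beta V\le2n+2\gamma Y+2n\mathcal BU.$$

Since $n\ge2$ and $\beta\le1/2$, these give

$$V+nU\le\Big(\frac{2n}\beta+\frac{2n\mathcal B}{\beta^2}\Big)(2+\gamma Y)\le\frac{3n\mathcal B}{\beta^2}(2+\gamma Y).\tag{4.4}$$

The main step is to rewrite $\mathbf x^{k+1}=A_k\mathbf x^k+\gamma\mathbf y^k$ as

$$\mathbf x^{k+1}=\big(A_k-\gamma\operatorname{diag}(\mathbf v^k)\big)\mathbf x^k+\gamma\mathbf e^k+\gamma\operatorname{diag}(\mathbf v^k)(\mathbf x^k-\bar x^k\mathbf 1).\tag{4.5}$$

The first matrix is nonnegative, because $\gamma v_i^k\le\gamma n\le\beta$. Its row sums are $1-\gamma v_i^k\le1-\gamma\beta$. Therefore

$$\|\mathbf x^{k+1}\|_\infty\le(1-\gamma\beta)\|\mathbf x^k\|_\infty+\gamma\|\mathbf e^k\|_1+\gamma n\operatorname{osc}(\mathbf x^k).$$

Summing gives $\beta X\le1/\gamma+V+nU$. The formula for $\mathbf y^k$ gives $Y\le V+nX$. Using (4.4) and then (2.4), we obtain

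$$X+Y\le\frac{2n}\beta\Big(\frac1\gamma+V+nU\Big)\le\frac{2n}{\gamma\beta}+\frac{6n^2\mathcal B}{\beta^3}(2+\gamma Y)\le\frac{2n}{\gamma\beta}+\frac1\gamma+\frac Y2 .$$

Hence $X+Y\le5n/(\gamma\beta)=\Gamma$ for every $K$.

Undo the normalization and apply this bound from an arbitrary starting window $k$. The tails $H_k=\sum_{l\ge k}\operatorname{dev}(\mathbf z^l)$ then satisfy $H_k\le\Gamma\operatorname{dev}(\mathbf z^k)$, so

$$H_{k+1}=H_k-\operatorname{dev}(\mathbf z^k)\le\tau H_k.$$

It follows that $\operatorname{dev}(\mathbf z^k)\le H_k\le\tau^kH_0\le\Gamma\tau^k\operatorname{dev}(\mathbf z^0)$. ∎

*Proof of Theorem 2.2(b).* Fix a coordinate, and let $\mathbf z$ be its value at the start of a window. Inside that window the states undergo only averaging, so they stay within $\operatorname{dev}(\mathbf z)$ of $\bar z$. By the argument for (4.3), the surplus has $\ell_1$ norm at most $(n+2n(\mathcal B-1))\operatorname{dev}(\mathbf z)$. Apply (2.3) and sum over coordinates. The last assertion follows because the initial noise is centered and $E[\Delta]<\infty$. ∎

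### 4.2. Optimization.

Define

$$r_k=E\|\bar{\mathbf z}^{k\mathcal B}-\mathbf x^*\|^2,\qquad \varepsilon_k=E[f(\bar{\mathbf z}^{k\mathcal B})]-f^*,\qquad \delta_k=\sum_{m=1}^d\big(E[\operatorname{dev}(\mathbf z_{\cdot m}^{k\mathcal B})^2]\big)^{1/2}.$$

**Disagreement.** We have $\operatorname{dev}(\mathbf h,\mathbf 0)\le\|\mathbf h\|$ and $E\|\mathbf h^k_{\cdot m}\|^2\le nD^2(1+\sigma^2)$. Unroll (2.1), apply (2.3) to each term, and use Minkowski's inequality. This yields

$$\delta_k\le\Gamma\tau^k\Delta+\Gamma G\sum_{l<k}\tau^{k-1-l}\alpha_l.\tag{4.6}$$

If $\mathbf g$ is any gradient covered by Assumption 2.3, Cauchy–Schwarz in each coordinate gives

$$E\big|\langle\mathbf g,\mathbf x_i^{k\mathcal B}-\bar{\mathbf z}^{k\mathcal B}\rangle\big|\le D\delta_k.\tag{4.7}$$

**Descent.** Take $\mu_j=\mu=0$ in the convex case. Suppress the time $k\mathcal B$ and write $\mathbf g_j=\nabla f_j(\mathbf x_j)$. Add the inequalities

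$$\begin{aligned}
f_j(\mathbf x^*)&\ge f_j(\mathbf x_j)+\langle\mathbf g_j,\mathbf x^*-\mathbf x_j\rangle+\tfrac{\mu_j}2\|\mathbf x^*-\mathbf x_j\|^2,\\
f_j(\mathbf x_j)&\ge f_j(\bar{\mathbf z})+\langle\nabla f_j(\bar{\mathbf z}),\mathbf x_j-\bar{\mathbf z}\rangle+\tfrac{\mu_j}2\|\mathbf x_j-\bar{\mathbf z}\|^2 .
\end{aligned}$$

The two squared distances sum to at least $\frac12\|\bar{\mathbf z}-\mathbf x^*\|^2$, so

$$\langle\mathbf g_j,\bar{\mathbf z}-\mathbf x^*\rangle\ge f_j(\bar{\mathbf z})-f_j(\mathbf x^*)+\tfrac{\mu_j}4\|\bar{\mathbf z}-\mathbf x^*\|^2+\langle\nabla f_j(\bar{\mathbf z})-\mathbf g_j,\mathbf x_j-\bar{\mathbf z}\rangle .$$

By (4.7), the last term has expectation at least $-2D\delta_k$.

By (2.1), window $k$ moves $\bar{\mathbf z}$ by $-\alpha_k\bar{\mathbf h}^k$, where $\bar{\mathbf h}^k=\frac1n\sum_j\mathbf h_j^k$. This vector has conditional mean $\frac1n\sum_j\mathbf g_j$ and satisfies $E\|\bar{\mathbf h}^k\|^2\le S$. Expanding the square in $r_{k+1}$ now gives

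$$2\alpha_k(\varepsilon_k-2D\delta_k)\le\Big(1-\frac{\mu\alpha_k}2\Big)r_k-r_{k+1}+S\alpha_k^2.\tag{4.8}$$

Both theorems follow by summing this inequality.

*Proof of Theorem 2.4.* All indices lie in $\{0,\dots,K\}$. For each lag $j$, Cauchy–Schwarz gives $\sum_l\alpha_l\alpha_{l+j}\le\sum_k\alpha_k^2$. Hence (4.6) implies

$$\sum_k\alpha_k\delta_k\le\Lambda\Big(\Delta\max_k\alpha_k+G\sum_k\alpha_k^2\Big).$$

Summing (4.8) with $\mu=0$ therefore yields

$$\sum_k\alpha_k\varepsilon_k\le C_1+(C_2-S)\sum_k\alpha_k^2 .$$

For $1\le k\le K$, we have $E[f_{\min,T}]-f^*\le\varepsilon_k$. For $k=0$, we use

$$E[f_{\min,T}]-f^*\le E[f(\bar{\mathbf z}^1)]-f^*\le\varepsilon_0+\alpha_0S.$$

The last inequality is immediate if $\mathcal B>1$, since then $\bar{\mathbf z}^1=\bar{\mathbf z}^0$. If $\mathcal B=1$, it follows from $f(\bar{\mathbf z}^1)-f(\bar{\mathbf z}^0)\le-\alpha_0\langle\nabla f(\bar{\mathbf z}^1),\bar{\mathbf h}^0\rangle$ and Cauchy–Schwarz. Averaging these bounds with weights $\alpha_k$ proves (2.5).

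For $\alpha_k=1/\sqrt{k+1}$, use $\sum_k\alpha_k\ge\sqrt{K+1}$ and $\sum_k\alpha_k^2\le1+\ln(K+1)$. ∎

*Proof of Theorem 2.5.* Since $p\mu\ge4$, multiplying (4.8) by $k(k+1)/(2p)$ gives

$$k(\varepsilon_k-2D\delta_k)\le\frac{k(k-1)r_k-(k+1)k\,r_{k+1}}{2p}+\frac{pS}2 .$$

Convexity and (4.7) give $E[f(\mathbf x_i^{k\mathcal B})]-f^*\le\varepsilon_k+D\delta_k$. Summing over $1\le k\le K-1$ and applying Jensen's inequality, we obtain

$$E[f(\hat{\mathbf x}_i)]-f^*\le\frac{6D}{K(K-1)}\sum_{k=1}^{K-1}k\delta_k+\frac{pS}K.\tag{4.9}$$

By (4.6),

$$\sum_{k=1}^{K-1}\delta_k\le\Lambda\big[\Delta+pG(1+\ln(K-1))\big].$$

Since $k\le K-1$, the first bound follows. For the second, strong convexity gives $\frac\mu2\|\hat{\mathbf x}_j-\mathbf x^*\|^2\le f(\hat{\mathbf x}_j)-f^*$. Multiply by $2\mu_j/\mu$, sum over $j$ and take expectations. ∎

**Remark 4.1.** The logarithm in Theorem 2.5 can be removed, as is known for gradient-push [13]. Since $k/(l+1)\le k-l$ for $0\le l<k$, inequality (4.6) gives $k\delta_k\le\Gamma(\Delta+pG)/(1-\tau)^2$. The right side of (4.9) is therefore $O(1/T)$.

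## 5. Conclusion.

The three convergence rates follow from the damping identity (4.5) and the descent inequality (4.8). The mixing proof uses only elementary properties of stochastic matrices and allows arbitrary switching and any window length. We have not optimized the threshold for $\gamma$. For two nodes and $\mathcal B=1$, Theorem 2.2 and Example 3.1 place its worst-case order between $\beta^3$ and $\beta$.
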